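\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{The exact speed of convergence of mixing coefficients for Clayton, Student and extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute mixing rates for the standard tail dependent copula models. For every extreme-value copula, in every dimension, we show that the maximal correlation between two blocks of variables is a maximal Hellinger affinity of the spectral variables. In dimension two it is an explicit integral of the Pickands function. For Brown--Resnick sequences we obtain $\rho_n$ exactly, with a necessary and sufficient condition for $\rho$-mixing. We then find $\rho_n$ for the stationary Markov chains generated by the Clayton copula with positive parameter, the Gumbel copula and the Student copula, and show that $\alpha_n$ and $\beta_n$ have the same exponential rate. We also find the whole spectrum of these chains (for the Student copula, when the correlation parameter is nonnegative) and, for the Clayton chain, the exact order of $\alpha_n$ and $\beta_n$. The last section gives $\rho_n$ for all finite mixtures of bivariate extreme-value copulas.
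\end{abstract}

\section{Introduction}

The Clayton, Gumbel and Student copulas are the usual models for Markov chains with tail dependence. Chen, Wu and Yi (2009) \cite{CWY} proved that these chains are geometrically ergodic. Beare (2010) \cite{Beare} gave numerical evidence of $\rho$-mixing for the Clayton chain, and Longla and Peligrad (2012) \cite{LP} proved exponential $\rho$-mixing for the three families. Our starting point is Longla (2012) \cite{Longla}, who bounded $\rho_1$ by means of lower bounds on the copula density and showed that a mixture inherits exponential $\rho$-mixing from any one of its components. These results say that the rate is exponential, but not what it is. The value matters, since simulated paths of such chains can look like paths with long memory (Ibragimov and Lentzas (2017) \cite{IL}). The difficulty is that tail dependence makes the transition operator non-compact, so the rate need not be an eigenvalue.

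We show that $\rho_n=\rho_1^n$ for the following copulas, with the stated values of $\rho_1$.
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{ll}
\hline
Copula & $\rho_1$\\
\hline
Extreme-value, Pickands function $A$ & $\frac14\int_0^1(1-A(w))\,[w(1-w)]^{-3/2}dw$\\
Gumbel, $\theta>1$ & $\Gamma(1-\frac1{2\theta})^2/\Gamma(1-\frac1\theta)$\\
Clayton, $0<\theta\le 1/2$ & $\theta$\\
Clayton, $\theta\ge 1/2$ & $\Gamma(1+\frac1{2\theta})^2/\Gamma(1+\frac1\theta)$\\
Student, correlation $r$, $\nu\ge4$ & $\max\{|r|,\ r^2+(1-r^2)/(\nu-1)\}$\\
\hline
\end{tabular}
\end{center}
The Student copula with $\nu<4$ is also covered, by a one-dimensional integral. The first line is the bivariate case of a formula for arbitrary blocks of a max-stable vector. That formula plays for extremes the role that the theorems of Gebelein (1941) \cite{Geb} and Kolmogorov and Rozanov (1960) \cite{KR} play for Gaussian vectors.

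Among extreme-value copulas, the maximal correlation was known, to our knowledge, only in the Marshall--Olkin case, solved by B\"ucher and Staud (2025) \cite{BS}. The closest results for other laws concern sums. Bryc, Dembo and Kagan (2005) \cite{BDK} treated sums of independent stable variables, and Chang and Chen (2024) \cite{CC} expressed the maximal correlation of a bivariate stable vector through its spectral measure. Our reduction to the exponent measure is the analogue for maxima of their reduction to the L\'evy measure. For max-stable processes, Dombry and Eyi-Minko (2012) \cite{DE} gave upper bounds on the $\beta$-mixing coefficients. Other borrowed ideas are credited where they are used.

\subsection{Definitions}

\subsubsection{Copulas and Markov chains}
A $d$-copula is the distribution function of a random vector with uniform margins on $[0,1]$. A 2-copula $C$ generates the stationary Markov chain $(U_n)$ in which $(U_0,U_1)$ has distribution function $C$. We write $Qg(u)=\E(g(U_1)\mid U_0=u)$. The \emph{spectrum of the chain} is the spectrum of $Q$ on the space $L_0^2$ of centered square integrable functions. If $C$ is symmetric, the chain is reversible and $Q$ is self-adjoint. A strictly monotone transformation of the states changes neither the spectrum nor the coefficients defined below.

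The Clayton and Gumbel copulas are
$$(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}\ \ (\theta>0),\qquad
\exp\{-[(-\log u)^\theta+(-\log v)^\theta]^{1/\theta}\}\ \ (\theta>1).$$
The Student copula with parameters $\nu>0$ and $|r|<1$ is the copula of the density proportional to $(1+q(x,y)/\nu)^{-(\nu+2)/2}$, where $q(x,y)=(x^2-2rxy+y^2)/(1-r^2)$.

\subsubsection{Extreme-value copulas}
The facts in this paragraph can be found in de Haan (1984) \cite{dH} and Resnick (1987) \cite[Chapter 5]{Res}. The extreme-value copulas are the copulas of the max-stable vectors $X=(X_1,\dots,X_d)$ with
$$\PP(X_i\le x_i,\ 1\le i\le d)=\exp\big(-\E\max_i Y_i/x_i\big),$$
where the \emph{spectral variables} satisfy $Y_i\ge0$ and $\E Y_i=1$. The vector $X$ is the coordinatewise maximum of a Poisson process on $[0,\infty)^d\setminus\{0\}$ with intensity
$$\Lambda(B)=\int_0^\infty\PP(tY\in B)\,t^{-2}dt.$$
A copula $C'$ is \emph{attracted} by the copula $C$ of $X$ if $C'(u_1^{1/n},\dots,u_d^{1/n})^n\to C(u)$. Equivalently, the vector $Z$ with copula $C'$ and margins $e^{-1/x}$ satisfies
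\begin{equation}\label{rv}
t\,\E\varphi(Z/t)\longrightarrow\int\varphi\,d\Lambda\qquad(t\to\infty)
\end{equation}
for every bounded Borel function $\varphi$ that vanishes near the origin and is continuous $\Lambda$-almost everywhere. An extreme-value copula is attracted by itself.

For $d=2$, the Pickands function is $A(w)=\E\max(wY_1,(1-w)Y_2)$ and the upper tail dependence coefficient is $\chi=\E\min(Y_1,Y_2)$. The Gumbel copula corresponds to $Y_i=E_i^{-1/\theta}/\Gamma(1-1/\theta)$, where the $E_i$ are independent standard exponential variables.

\subsubsection{Dependence coefficients}
For $\sigma$-fields $\mathscr A,\mathscr B$, set
$$\alpha(\mathscr A,\mathscr B)=\sup_{D\in\mathscr A,B\in\mathscr B}|\PP(D\cap B)-\PP(D)\PP(B)|,\qquad
\beta(\mathscr A,\mathscr B)=\E\sup_{B\in\mathscr B}|\PP(B|\mathscr A)-\PP(B)|,$$
$$\rho(\mathscr A,\mathscr B)=\sup\{\operatorname{corr}(f,g):f\in L^2(\mathscr A),\ g\in L^2(\mathscr B)\}.$$
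The last one is the \emph{maximal correlation}. For a stationary sequence, $\alpha_n,\beta_n,\rho_n$ denote these coefficients for the $\sigma$-fields of the times $k\le0$ and $k\ge n$. They are nonincreasing in $n$, $2\alpha_n\le\beta_n$, and $|\Cov(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$. For a Markov chain they depend only on the law of $(U_0,U_n)$; see Bradley (2005) \cite{Brad}. Thus $\rho_n$ is the norm of $Q^n$ on $L_0^2$, and $\rho_n=\rho_1^n$ for a symmetric copula. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded above and away from zero.

\medskip
Section 2 treats extreme-value copulas and Brown--Resnick sequences. Section 3 treats the Clayton, Gumbel and Student chains. Section 4 deals with mixtures and gives examples.

\section{The maximal correlation of extreme-value copulas}

\subsection{A formula in every dimension}

Let $S,T$ be disjoint nonempty subsets of $\{1,\dots,d\}$, and write $x_S=(x_i)_{i\in S}$. Call a Borel function $F:[0,\infty)^S\to[0,\infty]$ \emph{admissible} if $F(0)=0$, $F(ty)=tF(y)$ for $t>0$, and $\E F(Y_S)=1$. Use the same definition for $T$, and put
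$$h(S,T)=\sup\big\{\E\sqrt{F(Y_S)G(Y_T)}:\ F,G\text{ admissible}\big\}.$$

\begin{theorem}\label{main}
If $X$ has the extreme-value copula $C$ with spectral variables $Y$, then
$$\rho(X_S,X_T)=h(S,T).$$
Moreover, $\rho(Z_S,Z_T)\ge h(S,T)$ for every vector $Z$ with continuous margins whose copula is attracted by $C$.
\end{theorem}

\begin{proof}
We may assume that all margins are $e^{-1/x}$. Let $H_S$ be the closed subspace of $L^2(\Lambda)$ formed by the functions of $x_S$ that vanish when $x_S=0$. Let $p_S$ be the orthogonal projection on $H_S$, and define $H_T$ and $p_T$ in the same way.

\emph{Step 1: $\|p_Sp_T\|=h(S,T)$.} Take $f\in H_S$ and $g\in H_T$ of norm one. The functions
$$F(y)=\int_0^\infty f(ty)^2t^{-2}dt,\qquad G(y)=\int_0^\infty g(ty)^2t^{-2}dt$$
are admissible. By the Cauchy--Schwarz inequality in $t$,
$$\int fg\,d\Lambda=\E\int_0^\infty f(tY_S)g(tY_T)t^{-2}dt\le\E\sqrt{F(Y_S)G(Y_T)}.$$
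Conversely, let $F,G$ be admissible and $N>1$. Put $f=\sqrt F\,\mathbb I(1\le F\le N)$ and $g=\sqrt G\,\mathbb I(1\le G\le N)$. Integration in $t$ gives $\int f^2d\Lambda=\int g^2d\Lambda=\log N$ and
\begin{equation}\label{test}
\frac1{\log N}\int fg\,d\Lambda=\E\Big[\sqrt{FG}\,\Big(1-\frac{|\log(F/G)|}{\log N}\Big)_+;\ FG>0\Big],
\end{equation}
where $F,G$ are evaluated at $Y_S,Y_T$. The right side increases to $\E\sqrt{FG}$ as $N\to\infty$.

\emph{Step 2: the upper bound.} We use the following identity of Last and Penrose (2011) \cite[Theorem 1.1]{LaP}. If $\Phi,\Psi$ are square integrable functions of a Poisson process $\eta$ with $\sigma$-finite intensity $\Lambda$, then
$$\Cov(\Phi,\Psi)=\sum_{k\ge1}\frac1{k!}\langle\Phi_k,\Psi_k\rangle_{L^2(\Lambda^k)},$$
where
$$\Phi_k(x^1,\dots,x^k)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,\E\Phi\Big(\eta+\sum_{j\in J}\delta_{x^j}\Big).$$
Let $\Phi$ and $\Psi$ be bounded functions of $X_S$ and $X_T$. Adding a point $x$ to $\eta$ replaces $X_S$ by the coordinatewise maximum of $X_S$ and $x_S$. Hence $\Phi_k$ depends only on $x^1_S,\dots,x^k_S$. It vanishes if some $x^j_S=0$, because the terms indexed by $J$ and $J\cup\{j\}$ then cancel. So $\Phi_k\in H_S^{\otimes k}$, and likewise $\Psi_k\in H_T^{\otimes k}$. Writing $h=h(S,T)\le1$, we get
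$$|\langle\Phi_k,\Psi_k\rangle|\le\|(p_Sp_T)^{\otimes k}\|\,\|\Phi_k\|\,\|\Psi_k\|=h^k\|\Phi_k\|\,\|\Psi_k\|\le h\|\Phi_k\|\,\|\Psi_k\|.$$
Summing over $k$, and using the same identity for the two variances, gives $\Cov(\Phi,\Psi)\le h\sqrt{\Var\Phi\,\Var\Psi}$. Bounded functions are dense, so $\rho(X_S,X_T)\le h$.

\emph{Step 3: the lower bound.} The image of $\Lambda$ on $[0,\infty)^S\setminus\{0\}$ is finite on compact sets. Continuous functions with compact support in this set are therefore dense in $H_S$, and the same holds for $T$. Take two such functions $f,g$ of norm one. By (\ref{rv}), the means of $f(Z_S/t)$ and $g(Z_T/t)$ are $O(1/t)$, their variances are asymptotic to $1/t$, and $t\,\E f(Z_S/t)g(Z_T/t)\to\int fg\,d\Lambda$. Their correlation thus tends to $\int fg\,d\Lambda$. By Step 1, $\rho(Z_S,Z_T)\ge h$. This applies in particular to $Z=X$.
\end{proof}

So an extreme-value copula has the smallest maximal correlation in its domain of attraction. In dimension two there is nothing to optimize.

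\begin{corollary}\label{biv}
For a bivariate extreme-value copula,
\begin{equation}\label{pick}
\rho_1=\E\sqrt{Y_1Y_2}=\frac14\int_0^1\frac{1-A(w)}{[w(1-w)]^{3/2}}\,dw,
\end{equation}
and $\chi\le\rho_1\le\sqrt{\chi(2-\chi)}$. In particular, every such copula other than $\min(u,v)$ generates an exponential $\rho$-mixing chain.
\end{corollary}

\begin{proof}
The only admissible function of one variable is $F(y)=y$, which gives the first equality. For the second, take expectations in
$$4\sqrt{Y_1Y_2}=\int_0^\infty\min(sY_1,Y_2)\,s^{-3/2}ds,$$
substitute $s=w/(1-w)$, and use $1-A(w)=\E\min(wY_1,(1-w)Y_2)$. The inequalities follow from $Y_1Y_2=\min(Y_1,Y_2)\max(Y_1,Y_2)$, from $\E\max(Y_1,Y_2)=2-\chi$, and from the Cauchy--Schwarz inequality. Finally, $\chi=1$ only if $Y_1=Y_2$ almost surely, and $\rho_n\le\rho_1^n$.
\end{proof}

\subsection{Brown--Resnick sequences}

Let $(W_i)$ be a centered Gaussian family indexed by a countable set, and let $Y_i=\exp(W_i-\frac12\Var W_i)$. The corresponding max-stable family $(X_i)$ has H\"usler--Reiss copulas. For disjoint nonempty index sets, finite or not, put
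$$R(S,T)=\inf\Var\Big(\sum_{i\in S}a_iW_i-\sum_{j\in T}b_jW_j\Big).$$
The infimum is over finitely supported real weights with $\sum a_i=\sum b_j=1$.

\begin{theorem}\label{HR}
For this family, $\rho(X_S,X_T)=\exp(-R(S,T)/8)$.
\end{theorem}

\begin{proof}
Both sides are suprema of their values over finite subsets, so let $S$ and $T$ be finite. The infimum is then attained at some $a,b$. Write $W_a=\sum a_iW_i$, $W_b=\sum b_jW_j$ and $R=R(S,T)$. Every Gaussian pair $(V,V')$ satisfies
\begin{equation}\label{gauss}
\E e^{(V+V')/2}=e^{-\Var(V-V')/8}\sqrt{\E e^V\,\E e^{V'}}.
\end{equation}
Taking for $F,G$ suitable multiples of $\prod y_i^{a_i}$ and $\prod y_j^{b_j}$, we obtain $h(S,T)\ge e^{-R/8}$.

Let $\mathscr G$ be generated by the differences $W_i-W_{i'}$ with $i,i'\in S$ and $W_j-W_{j'}$ with $j,j'\in T$. By minimality, $W_a-W_b$ is orthogonal to these differences, hence independent of $\mathscr G$. Given $\mathscr G$, the pair $(W_a,W_b)$ is thus Gaussian, and its difference has variance $R$. For admissible $F,G$, homogeneity gives
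$$F(Y_S)=e^{W_a}F(e^{-W_a}Y_S),\qquad G(Y_T)=e^{W_b}G(e^{-W_b}Y_T),$$
and the second factors are $\mathscr G$-measurable. Applying (\ref{gauss}) conditionally,
$$\E\big(\sqrt{FG}\,\big|\,\mathscr G\big)=e^{-R/8}\sqrt{\E(F|\mathscr G)\,\E(G|\mathscr G)}.$$
The Cauchy--Schwarz inequality gives $\E\sqrt{FG}\le e^{-R/8}$, and Theorem \ref{main} concludes.
\end{proof}

If $(W_k,k\in\mathbb Z)$ has stationary increments $\Delta_k=W_k-W_{k-1}$, then $(X_k)$ is stationary (Kabluchko, Schlather and de Haan (2009) \cite{KSH}). It is called a Brown--Resnick sequence. Write the spectral measure of $(\Delta_k)$ as $\mu(dx)=g(x)dx/2\pi+\mu_s(dx)$, with $\mu_s$ singular. For a nonzero polynomial $p$, set
$$\mathcal I(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|p(e^{ix})|^2}{g(x)}\,dx\in(0,\infty].$$

\begin{corollary}\label{BR}
A Brown--Resnick sequence has
$$\rho_n=e^{-R_n/8},\qquad R_n=\sup_{p\ne0,\ \deg p<n}\frac{|p(1)|^2}{\mathcal I(p)}.$$
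The following are equivalent.
\begin{enumerate}
\item The sequence is $\rho$-mixing.
\item $\rho_n<1$ for some $n$.
\item Some polynomial $p$ has $p(1)\ne0$ and $\mathcal I(p)<\infty$.
\end{enumerate}
If $W$ is fractional Brownian motion with Hurst index $H\in(0,1)$, then $-\log\rho_n\asymp n^{2H}$.
\end{corollary}

\begin{proof}
By Theorem \ref{HR}, $-8\log\rho_n$ is the squared distance from $\Delta_1+\dots+\Delta_n$ to the closed span of $\{\Delta_k:k\notin[1,n]\}$. We compute it by Kolmogorov's interpolation argument. Identify $\Delta_k$ with $e^{ikx}\in L^2(\mu)$. A function $f\neq0$ is orthogonal to that span exactly when $f\,d\mu=e^{ix}p(e^{ix})dx/2\pi$ for a polynomial $p\ne0$ of degree less than $n$. The polynomials that arise are those with $\mathcal I(p)<\infty$. For them, $\|f\|^2=\mathcal I(p)$ and $\langle f,\sum_{k=1}^ne^{ikx}\rangle=p(1)$. This proves the formula.

Clearly 1 implies 2, and 2 implies 3. If 3 holds, then $p_j(z)=p(z)((1+z)/2)^j$ has $p_j(1)=p(1)$, and $\mathcal I(p_j)\to0$ by dominated convergence. Hence $R_n\to\infty$.

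For fractional Brownian motion, $R_n\le\Var(W_n-W_0)$, which is a multiple of $n^{2H}$, and $g(x)\ge c|x|^{1-2H}$. The polynomial $p(z)=(1+z+\dots+z^{n-1})/n$ satisfies $|p(e^{ix})|\le\min(1,\pi/(n|x|))$. So $\mathcal I(p)=O(n^{-2H})$.
\end{proof}

\begin{remark}
For $W_k=kW_1$ with $\Var W_1>0$ we have $g=0$, so $\rho_n=1$ for all $n$. This sequence is $\beta$-mixing by the bound in \cite{DE}. Unlike the Gaussian case \cite{KR}, strong mixing therefore does not imply $\rho$-mixing for max-stable sequences.
\end{remark}

\section{Mixing rates of the Clayton, Gumbel and Student chains}

\subsection{Two results on reversible chains with heavy tails}

In this subsection $(X_n)$ is a stationary reversible real Markov chain with transition operator $Q$, and
\begin{equation}\label{tail}
x^\kappa\,\PP(|X_0|>x)\longrightarrow c_0\in(0,\infty)\qquad(x\to\infty)
\end{equation}
for some $\kappa>0$. Far from the origin, our chains move like a multiplicative random walk, the tail chain of Smith (1992) \cite{Smith}. This walk contributes to the spectrum.

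\begin{proposition}\label{ess}
Suppose that the law of $|X_1|/|x|$ given $X_0=x$ converges weakly, as $|x|\to\infty$, to the law of $|\xi|$, where $\xi\ne0$ almost surely and $\E|\xi|^{\kappa/2}<\infty$. Put $m(z)=\E|\xi|^z$. Then $m(\kappa/2+i\tau)$ belongs to the essential spectrum of $Q$ for every real $\tau$. If $\xi$ has a density, the essential spectrum contains $[0,m(\kappa/2)]$.
\end{proposition}

\begin{proof}
Let $\lambda(dx)=c_0\kappa x^{-\kappa-1}dx$ on $(0,\infty)$, and $K\psi(x)=\E\psi(x|\xi|)$. The substitution $\psi(x)=x^{\kappa/2}f(\log x)$ turns $K$, acting on $L^2(\lambda)$, into a convolution with Fourier multiplier $m(\kappa/2+i\tau)$. So $K$ is bounded and these numbers belong to its spectrum.

Let $\varphi,\psi$ be real continuous functions with compact support in $(0,\infty)$, and put $\varphi_t(x)=t^{\kappa/2}\varphi(|x|/t)$. Since $\xi\neq0$, the hypothesis and induction on $n$ give
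$$\E\big(\psi(|X_n|/t)\,\big|\,X_0=tx\big)\longrightarrow K^n\psi(|x|)\qquad(t\to\infty),$$
uniformly for $|x|$ in compact subsets of $(0,\infty)$. With (\ref{tail}), this yields
$$\langle\varphi_t,Q^n\psi_t\rangle\longrightarrow\langle\varphi,K^n\psi\rangle_{L^2(\lambda)}\qquad(n\ge0).$$
Since $Q$ is self-adjoint, so is $K$. For real $z$, expanding the square and using $n=0,1,2$, we get
$$\|\varphi_t\|\to\|\varphi\|,\qquad\|(Q-z)\varphi_t\|\to\|(K-z)\varphi\|.$$
Also $\varphi_t\to0$ weakly, because the probability of its support tends to zero. If $z$ is in the spectrum of $K$, we can make $\|(K-z)\varphi\|$ arbitrarily small with $\|\varphi\|=1$. By Weyl's criterion, $z$ is in the essential spectrum of $Q$.

If $\xi$ has a density, the real continuous function $\tau\mapsto m(\kappa/2+i\tau)$ tends to zero at infinity. Its range then contains $(0,m(\kappa/2)]$.
\end{proof}

For affine recursions there is a matching upper bound. Polynomial eigenfunctions and affine recursions were used for Gibbs samplers by Diaconis, Khare and Saloff-Coste \cite{DKS1,DKS2}. Deducing a spectral gap of a reversible chain from a contraction of Lipschitz functions is also a known device; see Ollivier (2009) \cite{Oll}. We use a contraction of fractional order, modulo polynomials, and let the order increase to $\kappa/2$.

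\begin{theorem}\label{aff}
Suppose that the reversible chain satisfies (\ref{tail}) and
$$X_n=\xi_nX_{n-1}+\zeta_n,$$
where the pairs $(\xi_n,\zeta_n)$, $n\geq1$, are independent copies of $(\xi,\zeta)$, independent of $X_0$. Assume that $\xi\ne0$ almost surely and $\E|\xi|^{\kappa/2}+\E|\zeta|^{\kappa/2}<\infty$. Let $\mathcal P$ be the space of polynomials of degree less than $\kappa/2$.

Then $\mathcal P$ is invariant under $Q$, with eigenvalues $\E\xi^j$, $0\le j<\kappa/2$. The norm of $Q$ on $\mathcal P^\perp$ is $\E|\xi|^{\kappa/2}$. Consequently
$$\rho_1=\max\big(\{\E|\xi|^{\kappa/2}\}\cup\{|\E\xi^j|:1\le j<\kappa/2\}\big).$$
\end{theorem}

\begin{proof}
By (\ref{tail}), $\mathcal P\subset L^2$ and the monomials are linearly independent. The function $\E(\xi x+\zeta)^j$ is a polynomial of degree at most $j$, in which $x^j$ has coefficient $\E\xi^j$. This proves the first claim. By self-adjointness, $\mathcal P^\perp$ is invariant too.

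Let $J$ be the largest integer smaller than $\kappa/2$, and fix $s\in(J,\kappa/2)$. Let $f$ be smooth with compact support. Taylor's formula gives, for all real $b$ and $y$,
$$\Big|f(b+y)-\sum_{j=0}^Jf^{(j)}(b)\frac{y^j}{j!}\Big|\le K_f\min(|y|^J,|y|^{J+1})\le K_f|y|^s.$$
The chain started at $x$ is $\Pi_nx+B_n$, where $\Pi_n=\xi_1\cdots\xi_n$ and $B_n$ does not depend on $x$. Take $b=B_n$ and $y=\Pi_nx$, and then take expectations. We obtain a polynomial $q_n\in\mathcal P$ such that
$$|Q^nf(x)-q_n(x)|\le K_f\,m(s)^n|x|^s.$$
The function $|x|^s$ is in $L^2$, because $2s<\kappa$. If $f^\perp$ is the projection of $f$ on $\mathcal P^\perp$, it follows that
$$\|Q^nf^\perp\|=\operatorname{dist}(Q^nf,\mathcal P)\le K_f'\,m(s)^n\qquad(n\ge1).$$
Hence the spectral measure of $f^\perp$ is carried by $[-m(s),m(s)]$. Such vectors are dense in $\mathcal P^\perp$, so the norm of $Q$ on $\mathcal P^\perp$ is at most $m(s)$. Letting $s\uparrow\kappa/2$, it is at most $m(\kappa/2)$. Since $\mathcal P$ has finite dimension, Proposition \ref{ess} gives the reverse inequality.
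\end{proof}

\subsection{The spectrum and the $\rho$-mixing coefficients}

For the Student copula, let $T_{\nu+1}$ be a Student variable with $\nu+1$ degrees of freedom, and put
\begin{equation}\label{xi}
\xi=r+\sqrt{\frac{1-r^2}{\nu+1}}\;T_{\nu+1}.
\end{equation}
Its absolute moments are
\begin{equation}\label{mt}
m(s)=\frac{\Gamma(\frac{\nu+2}2)(1-r^2)^{(\nu+1)/2}}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)}\int_{-\infty}^\infty\frac{|t|^s\,dt}{(1-2rt+t^2)^{(\nu+2)/2}}.
\end{equation}

\begin{theorem}\label{three}
For each of the following chains, $\rho_n=\rho_1^n$.
\begin{enumerate}
\item For the Clayton copula with $\theta>0$, let $\sigma=\Gamma(1+\frac1{2\theta})^2/\Gamma(1+\frac1\theta)$. The spectrum is
$$[0,\sigma]\cup\Big\{\binom{1/\theta}{j}^{-1}:1\le j<\frac1{2\theta}\Big\}.$$
Thus $\rho_1=\theta$ if $\theta\le1/2$, and $\rho_1=\sigma$ if $\theta\ge1/2$.
\item For the Gumbel copula with $\theta>1$, $\rho_1=\Gamma(1-\frac1{2\theta})^2/\Gamma(1-\frac1\theta)$, and the spectrum is $[0,\rho_1]$.
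\item For the Student copula with $\nu>0$ and $|r|<1$,
$$\rho_1=\begin{cases}m(\nu/2),&\nu\le2,\\ \max\{|r|,\ m(\nu/2)\},&2<\nu<4,\\ \max\{|r|,\ r^2+(1-r^2)/(\nu-1)\},&\nu\ge4.\end{cases}$$
If $r\ge0$, the spectrum is $[0,m(\nu/2)]\cup\{\E\xi^j:1\le j<\nu/2\}$, with $\xi$ as in (\ref{xi}).
\end{enumerate}
\end{theorem}

\begin{proof}
The copulas are symmetric, so $\rho_n=\rho_1^n$. For the Clayton and Gumbel copulas, $U_0$ and $U_1$ are conditionally independent and identically distributed given a gamma or a positive stable variable (Marshall and Olkin (1988) \cite{MO}). The Student copula with $r\ge0$ has the same property, by the representation
$$X_i=\sqrt{\nu/V}\,\big(\sqrt r\,N+\sqrt{1-r}\,N_i\big),\qquad i=0,1,$$
where $N,N_0,N_1$ are standard normal, $V$ is $\chi^2_\nu$, and all are independent. In these cases $\langle g,Qg\rangle$ is the mean of a square, so the spectrum is nonnegative.

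\emph{Clayton.} Put $\kappa=1/\theta$ and $X_n=U_n^{-\theta}-1$. Then $\PP(X_0>x,X_1>y)=(1+x+y)^{-\kappa}$, so (\ref{tail}) holds and
$$\PP(X_1>y\mid X_0=x)=\Big(1+\frac y{1+x}\Big)^{-\kappa-1}.$$
The chain can therefore be written as
\begin{equation}\label{clay}
X_n=\xi_n(1+X_{n-1}),\qquad\PP(\xi>t)=(1+t)^{-\kappa-1}.
\end{equation}
A beta integral gives $m(s)=\Gamma(1+s)\Gamma(\kappa+1-s)/\Gamma(\kappa+1)$. In particular $m(\kappa/2)=\sigma$ and $m(j)=\binom\kappa j^{-1}$. Proposition \ref{ess} and Theorem \ref{aff} give the spectrum. The function $m$ is convex and $m(s)=m(\kappa-s)$, so it is nonincreasing on $[0,\kappa/2]$. Hence $\rho_1=m(\min(1,\kappa/2))$, and $m(1)=\theta$.

\emph{Gumbel.} The value of $\rho_1$ is $\E\sqrt{Y_1Y_2}$, by Corollary \ref{biv}. Put $X_n=-1/\log U_n$, so that (\ref{tail}) holds with $\kappa=1$. Differentiating the joint distribution function gives
$$\PP(X_1\le tx\mid X_0=x)=(1+t^{-\theta})^{1/\theta-1}\exp\Big\{\frac{1-(1+t^{-\theta})^{1/\theta}}x\Big\}.$$
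As $x\to\infty$ this tends to $(1+t^{-\theta})^{1/\theta-1}$. The limit law has a density, and its moments are
$$m(s)=\frac{\Gamma(1-s/\theta)\,\Gamma(1-(1-s)/\theta)}{\Gamma(1-1/\theta)}.$$
Thus $m(1/2)=\rho_1$, and the spectrum contains $[0,\rho_1]$ by Proposition \ref{ess}.

\emph{Student.} Use Student margins, so that (\ref{tail}) holds with $\kappa=\nu$. Given $X_0=x$, the variable $X_1$ has the law of $rx+\sqrt{(1-r^2)(\nu+x^2)}\,N/\sqrt V$, where now $V$ is $\chi^2_{\nu+1}$ and independent of the standard normal $N$. We may replace $\sqrt{\nu+x^2}\,N$ by $xN_1+\sqrt\nu N_2$, with independent standard normal $N_1,N_2$. This gives an affine recursion with
$$\xi=r+\sqrt{1-r^2}\,N_1/\sqrt V,\qquad\zeta=\sqrt{\nu(1-r^2)}\,N_2/\sqrt V.$$
Both have finite moments of all orders less than $\nu+1$, and $\xi$ has the law (\ref{xi}). So Proposition \ref{ess} and Theorem \ref{aff} apply.

The substitution $t\mapsto1/t$ in (\ref{mt}) gives $m(s)=m(\nu-s)$. By convexity, $m$ is nonincreasing on $[0,\nu/2]$. We have $\E\xi=r$, and $\E\xi^2=m(2)=r^2+(1-r^2)/(\nu-1)$ when $\nu>1$. If $\nu\ge4$, then $m(\nu/2)\le m(2)$ and $|\E\xi^j|\le m(j)\le m(2)$ for $2\le j<\nu/2$. The three cases follow.
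\end{proof}

\begin{remark}
A continuous band together with finitely many polynomial eigenfunctions is also the picture for the heavy-tailed diffusions of Wong (1964) \cite{Wong}. For the Clayton chain the last nontrivial polynomial leaves $L^2$ at $\theta=1/2$. From there on, the tail alone determines the rate.
\end{remark}

\subsection{The $\alpha$-mixing and $\beta$-mixing coefficients}

The densities of our three families are not square integrable, but a weaker condition is enough to transfer the rate.

\begin{theorem}\label{beta}
Let a symmetric copula have a density with $c(u,v)\le K/(u(1-u))$ for all $u,v\in(0,1)$. Then
$$\beta_n\le\frac\pi2\sqrt K\,\rho_1^{n-1},\qquad\lim_n\alpha_n^{1/n}=\lim_n\beta_n^{1/n}=\rho_1.$$
If $\rho_1>0$ and $\rho_1$ or $-\rho_1$ is an eigenvalue of $Q$ on $L_0^2$, then $\alpha_n\asymp\beta_n\asymp\rho_1^n$. The hypothesis on the density holds for the copulas of Theorem \ref{three}, for their survival copulas, and for all finite mixtures of these.
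\end{theorem}

\begin{proof}
The density of $U_n$ given $U_0=u$ is $c_n(u,\cdot)=Q^{n-1}c(u,\cdot)$. Since $\int c(u,v)^2dv\le\sup_vc(u,v)$,
$$\beta_n=\frac12\int_0^1\|c_n(u,\cdot)-1\|_1du\le\frac{\rho_1^{n-1}}2\int_0^1\sqrt{\frac K{u(1-u)}}\,du=\frac\pi2\sqrt K\rho_1^{n-1}.$$
For bounded centered $g$ we have
\begin{equation}\label{low}
\|Q^kg\|^2=\langle g,Q^{2k}g\rangle\le4\|g\|_\infty^2\,\alpha_{2k}.
\end{equation}
Suppose that $\alpha_n\le s^n$ for infinitely many $n$, where $0<s<1$. Then $\alpha_{2k}\le s^{2k-1}$ for infinitely many $k$. By (\ref{low}), the spectral measure of $g$ is carried by $[-s,s]$. Such $g$ are dense in $L_0^2$, so $\rho_1\le s$. This proves the limits. If $\pm\rho_1$ is an eigenvalue, choose $g$ not orthogonal to an eigenfunction. Then (\ref{low}) gives $\alpha_{2k}\ge\text{const}\cdot\rho_1^{2k}$, and monotonicity covers odd indices.

It remains to check the densities, in the coordinates used above. For the Clayton copula,
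$$c=(1+\theta)\frac{[(1+x)(1+y)]^{\kappa+1}}{(1+x+y)^{\kappa+2}}\le(1+\theta)(1+x)^\kappa=\frac{1+\theta}u.$$
For the Student copula, $q(x,y)\ge\max(x^2,y^2)$, so that
$$c=K_1\frac{[(1+x^2/\nu)(1+y^2/\nu)]^{(\nu+1)/2}}{(1+q(x,y)/\nu)^{(\nu+2)/2}}\le K_1(1+x^2/\nu)^{\nu/2}\le\frac{K_2}{u(1-u)}.$$
For the Gumbel copula, put instead $x=-\log u$, $y=-\log v$ and $\ell=(x^\theta+y^\theta)^{1/\theta}\ge\max(x,y)$. Then
$$c=e^{x+y-\ell}\Big(\frac{xy}{\ell^2}\Big)^{\theta-1}\Big(1+\frac{\theta-1}\ell\Big)\le e^x\Big(1+\frac{\theta-1}x\Big)\le\frac\theta{u(1-u)}.$$
The condition is preserved by $(u,v)\mapsto(1-u,1-v)$ and by convex combinations.
\end{proof}

For the Clayton chain we can also find the polynomial factor. The three regimes below are those of subcritical branching processes in random environment (Geiger, Kersting and Vatutin (2003) \cite{GKV}), and the change of measure comes from that subject.

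\begin{theorem}\label{order}
For the Clayton chain,
$$\alpha_n\asymp\beta_n\asymp\begin{cases}\theta^n,&0<\theta<1/2,\\ n^{-1/2}\,2^{-n},&\theta=1/2,\\ n^{-3/2}\rho_1^n,&\theta>1/2.\end{cases}$$
\end{theorem}

\begin{proof}
The first case follows from Theorems \ref{three} and \ref{beta}. Let $\kappa=1/\theta\le2$, so that $\rho_1=m(\kappa/2)$. Take $s=1$ if $\kappa=2$, and $s\in(\kappa/2,\min(1,\kappa))$ otherwise. Put $d_n=(n+1)^{-1/2}\rho_1^n$ in the first case and $d_n=(n+1)^{-3/2}\rho_1^n$ in the second. The letters $K$ and $c$ denote positive constants independent of $n$ and $x$.

Let $S_k=\sum_{i=1}^k\log\xi_i$, $L_n=\min_{0\le k\le n}S_k$, and
$$V_n=\Big(\sum_{k=0}^ne^{-S_k}\Big)^{-1}\le e^{L_n}\le1.$$
If $X_n^x$ is the solution of (\ref{clay}) started at $x$, then $1+X_n^x=(1+X_n^0)(1+xV_n)$. So, with $\ell(x)=\log(1+x)$,
$$\psi_n(x):=Q^n\ell(x)-Q^n\ell(0)=\E\log(1+xV_n)\le s^{-1}x^s\,\E V_n^s.$$

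\emph{Step 1: reduction to moments of $V_n$.} The density of $\log\xi$ has a bounded logarithmic derivative. The total variation distance between the laws of $\xi(1+x)$ and $\xi(1+y)$ is thus at most $K|\ell(x)-\ell(y)|$. It follows that the distance between the laws of $X_{n+1}^x$ and $X_{n+1}^0$ is at most $K\psi_n(x)$. Since $s<\kappa$, integration in $x$ and the triangle inequality give
\begin{equation}\label{up}
\beta_{n+1}\le K\,\E V_n^s.
\end{equation}
Let $g=\mathbb I(x>1)$, and take covariances under the stationary law. The function $\psi_n$ is nonnegative and increasing, so
$$\Cov(g,Q^n\ell)\ge\PP(X_0\le1)\PP(X_0>2)\,(\psi_n(2)-\psi_n(1))\ge c\,\E V_n,$$
$$\Cov(\ell,Q^n\ell)\le\E[\ell(X_0)\psi_n(X_0)]\le K\,\E V_n^s.$$
The operator $Q^n$ is nonnegative definite. By the Cauchy--Schwarz inequality,
\begin{equation}\label{down}
\alpha_n\ge\Cov(g,Q^ng)\ge c\,(\E V_n)^2/\E V_n^s.
\end{equation}

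\emph{Step 2: the moments.} Tilt the law of each $\xi_i$ by $\xi_i^{\kappa/2}/\rho_1$, and write $\tilde\E$ for the new expectation. The steps of $(S_n)$ now have a density proportional to $\cosh(t/2)^{-\kappa-2}$. Let
$$u_n(p)=\tilde\E\big(e^{-pS_n};\ S_1,\dots,S_n>0\big),\qquad u_0(p)=1.$$
For a walk with symmetric, absolutely continuous steps of finite variance, it is known that $u_n(0)\asymp(n+1)^{-1/2}$, and that $u_n(p)\asymp(n+1)^{-3/2}$ for each $p>0$. See Feller (1971) \cite[Chapter XII]{Fel} and Afanasyev, B\"oinghoff, Kersting and Vatutin (2012) \cite[Section 2]{ABKV}. Split the path at its minimum and reverse the first part. For $p\ge0$ and $q>0$, this gives
$$J_n(p,q):=\tilde\E\,e^{pL_n-q(S_n-L_n)}=\sum_{k=0}^nu_k(p)u_{n-k}(q)\asymp\begin{cases}(n+1)^{-1/2},&p=0,\\(n+1)^{-3/2},&p>0.\end{cases}$$
Therefore
$$\E V_n^s\le\E e^{sL_n}=\rho_1^nJ_n(s-\tfrac\kappa2,\tfrac\kappa2)\asymp d_n,\qquad\E e^{L_n}=\rho_1^nJ_n(1-\tfrac\kappa2,\tfrac\kappa2)\asymp d_n.$$
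For $k\le n$, let $L'=\min_{k\le j\le n}(S_j-S_k)$. Since $L_n\le L_k$ and $L_n\le S_k+L'$,
$$2L_n-S_k\le(1-\tfrac\kappa4)L_k+\tfrac\kappa4S_k+(1+\tfrac\kappa4)L'.$$
The variable $L'$ is independent of $(L_k,S_k)$ and has the law of $L_{n-k}$. Hence
$$\E\frac{e^{2L_n}}{V_n}=\sum_{k=0}^n\E e^{2L_n-S_k}\le\rho_1^n\sum_{k=0}^nJ_k(1-\tfrac\kappa2,\tfrac\kappa4)\,J_{n-k}(1-\tfrac\kappa4,\tfrac\kappa2)\le Kd_n.$$
By the Cauchy--Schwarz inequality, $\E V_n\ge(\E e^{L_n})^2/\E(e^{2L_n}/V_n)\ge c\,d_n$. Now (\ref{up}) and (\ref{down}) give $c\,d_n\le\alpha_n\le\beta_n\le Kd_n$.
\end{proof}

\section{On mixing rates of mixtures}

\subsection{Convex combinations of copulas}

By convexity of the operator norm, $\rho_1(\sum a_kC_k)\le\sum a_k\rho_1(C_k)$. This is why one $\rho$-mixing component is enough in the mixture theorems of Longla \cite{Longla,Longla2}. We give a large class on which the inequality is an equality.

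Call a 2-copula \emph{tail-determined} if it is attracted by an extreme-value copula with the same value of $\rho_1$. Every bivariate extreme-value copula is tail-determined. No symmetry is assumed in the next theorem.

\begin{theorem}\label{mix}
Let $C_1,\dots,C_l$ be tail-determined copulas, and let $a_k\ge0$ have sum one. The chain generated by $\sum a_kC_k$ satisfies
$$\rho_n=\Big(\sum_{k=1}^la_k\,\rho_1(C_k)\Big)^n\qquad(n\ge1).$$
In particular, $\rho_n$ is the $n$th power of (\ref{pick}) for every bivariate extreme-value copula.
\end{theorem}

\begin{proof}
Let $Q_k$ be the operator of $C_k$, and $r_k=\rho_1(C_k)$. The idea is that the $Q_k$ have common approximate eigenfunctions. Let $f_N(x)=\sqrt x\,\mathbb I(1\le x\le N)$. Let $g_{N,t}$ be the function $u\mapsto f_N(-1/(t\log u))$, centered and scaled to have norm one.

The function $f_N$ is discontinuous only at $1$ and $N$, and the margins of an exponent measure have no atoms in $(0,\infty)$. We may thus apply (\ref{rv}). Together with (\ref{test}) and Corollary \ref{biv}, it gives
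$$\lim_{N\to\infty}\lim_{t\to\infty}\langle g_{N,t},Q_kg_{N,t}\rangle=r_k\qquad(1\le k\le l).$$
Choose a diagonal sequence $g_j$ with $\langle g_j,Q_kg_j\rangle\to r_k$ for all $k$. Since $\|Q_kg_j\|\le r_k$,
$$\|Q_kg_j-r_kg_j\|^2\le2r_k^2-2r_k\langle g_j,Q_kg_j\rangle\longrightarrow0.$$
Put $Q=\sum a_kQ_k$ and $\bar r=\sum a_kr_k$. Then $\|Qg_j-\bar rg_j\|\to0$, and so $\|Q^ng_j-\bar r^ng_j\|\to0$ for each $n$. This gives $\rho_n\ge\bar r^n$. The reverse inequality follows from $\rho_n\le\rho_1^n\le\bar r^n$.
\end{proof}

\begin{remark}
Theorem \ref{mix} needs the tails to be in the same corner. For a mixture of a Gumbel copula and an unrotated Clayton copula, Theorem \ref{beta} shows that $\alpha_n$, $\beta_n$ and $\rho_n$ have a common exponential rate, but we have no formula for it. We have also not determined the polynomial factor of $\beta_n$ for the Gumbel chain, or for the Student chain when neither $\rho_1$ nor $-\rho_1$ is an eigenvalue.
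\end{remark}

\subsection{Applications}

\begin{enumerate}
\item \emph{The Marshall--Olkin family.} Here $1-A(w)=\min(aw,b(1-w))$ with $a,b\in[0,1]$. Formula (\ref{pick}) gives $\rho_1=\sqrt{ab}$, which is the theorem of B\"ucher and Staud \cite{BS}. Theorem \ref{mix} gives $\rho_n=(ab)^{n/2}$.

\item \emph{The Galambos and survival Clayton families.} The Galambos copula has $Y_i=E_i^{1/\theta}/\Gamma(1+1/\theta)$. So $\rho_1=\Gamma(1+\frac1{2\theta})^2/\Gamma(1+\frac1\theta)$ for every $\theta>0$. It attracts the survival Clayton copula with the same parameter, because the Clayton copula satisfies
$$tC\big(1/(tx),1/(ty)\big)\longrightarrow(x^\theta+y^\theta)^{-1/\theta}=\E\min(Y_1/x,Y_2/y).$$
By Theorem \ref{three}, the survival Clayton copula is tail-determined when $\theta\ge1/2$. For example, the mixture with weight $a$ on the Gumbel copula with parameter $\delta>1$ and weight $1-a$ on the survival Clayton copula with parameter $\theta\ge1/2$ has
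$$\rho_n^{1/n}=\lim_k\beta_k^{1/k}=a\,\frac{\Gamma(1-\frac1{2\delta})^2}{\Gamma(1-\frac1\delta)}+(1-a)\,\frac{\Gamma(1+\frac1{2\theta})^2}{\Gamma(1+\frac1\theta)}.$$

\item \emph{The Gumbel family in dimension $d$.} Let $|S|=p$ and $|T|=q$. The sum $G_p=\sum_{i\in S}E_i$ is a gamma variable independent of $E_S/G_p$. For admissible $F$ we can write $F(Y_S)=G_p^{-1/\theta}\varphi(E_S/G_p)$. Hence $\E\sqrt{F(Y_S)}$ is largest when $\varphi$ is constant. Since $Y_S$ and $Y_T$ are independent, Theorem \ref{main} gives
$$\rho(X_S,X_T)=\gamma_p\gamma_q,\qquad\gamma_p=\frac{\Gamma(p-\frac1{2\theta})}{\sqrt{\Gamma(p)\,\Gamma(p-\frac1\theta)}}.$$

\item \emph{Persistence.} The Gaussian, Gumbel and Clayton copulas with Kendall's tau equal to $1/2$ have $\rho_1\approx0.707$, $0.847$ and $0.927$. As $\theta\to\infty$, expansion of $\log\Gamma$ at $1$ gives
$$1-\rho_1\sim\frac{\pi^2}{24\,\theta^2}$$
for both the Gumbel and the Clayton chain. Their relaxation time $1/(1-\rho_1)$ thus grows like $\theta^2$. This helps to explain why they can look like long memory processes in samples of moderate length.
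\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABKV} V. I. Afanasyev, C. B\"oinghoff, G. Kersting and V. A. Vatutin (2012). Limit theorems for weakly subcritical branching processes in random environment. \emph{J. Theoret. Probab.} 25, 703--732.
\bibitem{Beare} B. K. Beare (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.
\bibitem{Brad} R. C. Bradley (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys} 2, 107--144.
\bibitem{BDK} W. Bryc, A. Dembo and A. Kagan (2005). On the maximum correlation coefficient. \emph{Theory Probab. Appl.} 49, 132--138.
\bibitem{BS} A. B\"ucher and T. Staud (2025). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. \emph{Statist. Probab. Lett.} 219.
\bibitem{CC} Y. Chang and Q. Chen (2024). On the maximal correlation of some stochastic processes. arXiv preprint.
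\bibitem{CWY} X. Chen, W. B. Wu and Y. Yi (2009). Efficient estimation of copula-based semiparametric Markov models. \emph{Ann. Statist.} 37, 4214--4253.
\bibitem{DKS1} P. Diaconis, K. Khare and L. Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.} 23, 151--178.
\bibitem{DKS2} P. Diaconis, K. Khare and L. Saloff-Coste (2010). Gibbs sampling, conjugate priors and coupling. \emph{Sankhy\=a A} 72, 136--169.
\bibitem{DE} C. Dombry and F. Eyi-Minko (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} 122, 3790--3811.
\bibitem{Fel} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{Geb} H. Gebelein (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
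\bibitem{GKV} J. Geiger, G. Kersting and V. A. Vatutin (2003). Limit theorems for subcritical branching processes in random environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 593--620.
\bibitem{dH} L. de Haan (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.
\bibitem{IL} R. Ibragimov and G. Lentzas (2017). Copulas and long memory. \emph{Probab. Surveys} 14, 289--327.
\bibitem{KSH} Z. Kabluchko, M. Schlather and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.
\bibitem{KR} A. N. Kolmogorov and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\bibitem{LaP} G. Last and M. D. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 663--690.
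\bibitem{Longla} M. Longla (2012). Remarks on the speed of convergence of mixing coefficients and applications. arXiv:1210.5673.
\bibitem{Longla2} M. Longla (2015). On mixtures of copulas and mixing coefficients. \emph{J. Multivariate Anal.} 139, 259--265.
\bibitem{LP} M. Longla and M. Peligrad (2012). Some aspects of modeling dependence in copula-based Markov chains. \emph{J. Multivariate Anal.} 111, 234--240.
\bibitem{MO} A. W. Marshall and I. Olkin (1988). Families of multivariate distributions. \emph{J. Amer. Statist. Assoc.} 83, 834--841.
\bibitem{Oll} Y. Ollivier (2009). Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256, 810--864.
\bibitem{Res} S. I. Resnick (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\bibitem{Smith} R. L. Smith (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.
\bibitem{Wong} E. Wong (1964). The construction of a class of stationary Markoff processes. \emph{Proc. Sympos. Appl. Math.} 16, 264--276.
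\end{thebibliography}

\end{document}
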